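\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\newcommand{\cP}{\mathcal P}
\newcommand{\cK}{\mathcal K}
\newcommand{\cS}{\mathcal S}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\br}{\boldsymbol\rho}
\newcommand{\bg}{\boldsymbol\gamma}
\newcommand{\bx}{\boldsymbol\xi}
\newcommand{\aiid}{\hat\alpha_n^{\mathrm{iid}}}
\newcommand{\asym}{\hat\alpha_n}
\newcommand{\Es}{E_{\mathrm{sc}}}
\newcommand{\tI}{\widetilde I}
\allowdisplaybreaks

\title{Quantum correlation detection:\\ From error exponents to sharp polynomial prefactors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Correlation detection is the task of distinguishing $n$ copies of a correlated, finite-dimensional state $\rho_{AB}$ from all product states, with type-II error at most $e^{-nR}$. Burri expressed its direct exponent, for $R$ above a rate $R_{1/2}$, and its strong converse exponent through doubly minimized R\'enyi mutual informations. We determine the optimal probabilities themselves up to constant factors. For i.i.d.\ product alternatives and $R_{1/2}<R<I(A:B)_\rho$, the prefactor of the type-I error is $n^{-1/(2s)}$, where $s$ is the optimal R\'enyi order. For $R>I(A:B)_\rho$, the prefactor of the success probability is $n^{-1/(2s)}$ or $n^{-1/2}$ below a rate $R_\infty$, according to whether $\rho$ commutes with the optimal product state, and it is of order one from $R_\infty$ on. If $\rho$ has full rank, the orders found between $R_{1/2}$ and $R_\infty$ also hold for products of permutation invariant states. For singular $\rho$ this can fail. Finally, for full-rank $\rho$, i.i.d.\ alternatives and all but countably many $R\in(0,I(A:B)_\rho)$, we give the order of the type-I error as a Laplace integral over product states. Below $R_{1/2}$, this integral can contribute additional powers of $n$.
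\end{abstract}

\section{Introduction}

An error exponent fixes an error probability only up to a factor $e^{o(n)}$. This paper reduces that uncertainty to a constant factor for quantum correlation detection. We first recall what is known classically.

\paragraph{Classical setting.}
Suppose that two fixed distributions are tested against each other with type-II error $e^{-nR}$, and that the exponent is attained at an interior R\'enyi order $s$. Estimates of Bahadur--Rao type~\cite{BR} then give the prefactor $n^{-1/(2s)}$, both in the direct regime~\cite{Nak} and in the strong converse regime~\cite{CN}. In the direct regime, the same prefactor holds for compact convex classes of distributions with full support~\cite{VE}. Sharp asymptotics of the generalized likelihood ratio test against exponential families are studied in~\cite{MJ}. The exponents for testing against all product distributions were found in~\cite{TH,LP}.

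\paragraph{Quantum setting.}
Let the null hypothesis be $\rho_{AB}^{\otimes n}$. Write $\aiid(\varepsilon)$ for the least type-I error if the type-II error must be at most $\varepsilon$ for every state $\sigma_A^{\otimes n}\otimes\tau_B^{\otimes n}$. Write $\asym(\varepsilon)$ if this is required for every product of two permutation invariant states. Let $I$ be the mutual information of $\rho$, and let $I_s$ and $\tI_s$ be its doubly minimized Petz and sandwiched R\'enyi mutual informations. Building on~\cite{HT,TH}, Burri~\cite{Burri} proved that
\begin{align}
\asym(e^{-nR})&=e^{-nE(R)+o(n)},& E(R)&:=\sup_{s\in(1/2,1)}\tfrac{1-s}{s}(I_s-R),\label{eq:E}\\
1-\asym(e^{-nR})&=e^{-n\Es(R)+o(n)},& \Es(R)&:=\sup_{s\in(1,\infty)}\tfrac{s-1}{s}(R-\tI_s),\label{eq:Esc}
\end{align}
and likewise for $\aiid$. The first formula requires $R>R_{1/2}$, and the second requires $I\ne\tI_\infty$. The achievability bound behind~\eqref{eq:E} has a prefactor that grows as $n^{N(1-s)/s}$, where $N=d_A^2+d_B^2-2$.

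We replace the $o(n)$ terms by explicit ones with remainder $O(1)$, under the conditions listed in Table~\ref{tab}. Above $R_{1/2}$, the dimensions do not enter the resulting power of $n$. Three further effects appear at this precision:
\begin{itemize}
\item The two alternative hypotheses, which have equal exponents, can differ by a power of $n$.
\item Below $R_{1/2}$, a continuous family of hardest alternatives can enlarge the error by a power of $n$.
\item In the strong converse regime, the power of $n$ depends on a commutation condition.
\end{itemize}

\begin{table}[t]
\centering\small
\begin{tabular}{lllll}\toprule
Rate & Order & $\aiid$ & $\asym$ & \\ \midrule
$R_{1/2}<R<I$ & $n^{-1/(2s)}e^{-nE(R)}$ & all $\rho$ & $\rho>0$ & Thm.~\ref{thm:direct}\\
$0<R<I$, regular & $n^{N/2-1/(2s)}\int e^{-nH_R(\gamma)}\dd\gamma$ & $\rho>0$ & -- & Thm.~\ref{thm:low}\\
$I<R<R_\infty$, $[\rho,\gamma_s]=0$ & $n^{-1/(2s)}e^{-n\Es(R)}$ & all $\rho$ & $\rho>0$ & Thm.~\ref{thm:sc}\\
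$I<R<R_\infty$, $[\rho,\gamma_s]\neq0$ & $n^{-1/2}e^{-n\Es(R)}$ & all $\rho$ & $\rho>0$ & Thm.~\ref{thm:sc}\\
$R\ge R_\infty$ & $e^{-n\Es(R)}$ & all $\rho$ & -- & Thm.~\ref{thm:sc}\\ \bottomrule
\end{tabular}
\caption{Orders of the type-I error (first two rows) and of the success probability (last three rows) for correlated $\rho$. The third and fourth columns say for which states the order is proved, and a dash means that we make no claim. Here $s$ is the optimal order, $\gamma_s$ an optimal product state, and $H_R$ the Hoeffding exponent. All but countably many rates are regular.}
\label{tab}
\end{table}

\paragraph{Related work.}
The closest quantum result on prefactors is due to Cheng and Liu~\cite{CL}. They compare the error for finitely many simple hypotheses with that of the Nussbaum--Szko\l a distributions~\cite{NS}, up to universal constants, and derive sharp asymptotics. See also~\cite{Nur,Att} for simple hypotheses. Our test in the direct regime uses their sequential measurement.

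Bounds for pairs of states do not settle a composite quantum problem, which can be exponentially harder than each of its pairs~\cite{MSW}. Our main contribution is to handle the continuum of product states at a constant cost, and to prove a converse that accounts for many alternatives at once. The optimality parts of Theorems~\ref{thm:direct} and~\ref{thm:sc} involve a single alternative. We prove them for completeness and claim no novelty for them. The reverse direct exponent and the Sanov exponent of correlation detection are studied in~\cite{SGB}.

\paragraph{Outline.}
Section~\ref{sec:pre} fixes notation and quotes the facts needed from~\cite{Burri,BurriP}. Section~\ref{sec:main} states the results. The proofs and examples are in the appendices.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation}
Hilbert spaces are finite-dimensional and logarithms are natural. The state $\rho=\rho_{AB}$ is fixed and \emph{correlated}, that is, $\rho\ne\rho_A\otimes\rho_B$. We restrict $A$ and $B$ to the supports of $\rho_A$ and $\rho_B$. This changes no optimal error probability, as one sees by compressing tests and alternatives to these supports. The dimensions $d_A,d_B$ and the condition $\rho>0$ refer to the restricted spaces.

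Let $\cP$ be the set of product states $\gamma=\sigma\otimes\tau$, and $\cP_+$ its positive definite part. Its dimension is $N=d_A^2+d_B^2-2$, and $\mathrm d\gamma=\mathrm d\sigma\dd\tau$ is the normalized Lebesgue measure. The letter $U$ denotes a unitary $U_A\otimes U_B$, and $\mathrm dU$ is the Haar measure on these unitaries.

Bold letters denote tensor powers, so that $\br=\rho^{\otimes n}$. Powers of positive semidefinite operators are taken on the support. The Schatten norms are $\|\cdot\|_p$, the operator norm is $\|\cdot\|$, and $\{X\le Y\}$ is the non-negative spectral projection of $Y-X$. For a Schwartz function $f$ we write $f(x)=\int\hat f(y)e^{ixy}\dd y$.

The constants $c,C>0$ may change from line to line. They may depend on $\rho$ and $R$, but not on $n$. Estimates are meant for all sufficiently large $n$, and $f\asymp g$ means $cg\le f\le Cg$.

\subsection{Permutation invariance}
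Schur--Weyl duality~\cite{FH} gives $A^{\otimes n}=\bigoplus_\lambda V_\lambda\otimes S_\lambda$, where $\lambda$ runs over the Young diagrams with $n$ boxes and at most $d_A$ rows. Permutations act on $S_\lambda$, and $X^{\otimes n}$ acts as $\pi_\lambda(X)$ on $V_\lambda$. Put $w_\lambda:=\prod_i(\lambda_i/n)^{\lambda_i}$.

A pair $b=(\lambda,\lambda')$ of diagrams for $A$ and $B$ labels a block $V_b\otimes S_b$ of $A^{\otimes n}\otimes B^{\otimes n}$. Its projection is $P_b$, its representation is $\pi_b=\pi_\lambda\otimes\pi_{\lambda'}$, and $w_b:=w_\lambda w_{\lambda'}$. Define
\begin{equation}
\Omega_n:=\sum_bw_bP_b=\Omega_{A^n}\otimes\Omega_{B^n},\qquad [X]_b:=\frac{\tr_{S_b}[P_bXP_b]}{\dim S_b}.
\end{equation}
The operator $\Omega_n$ is a quantum form of Shtarkov's maximum likelihood envelope~\cite{Sht}, built from the measurement of Keyl and Werner~\cite{KW}. If $\sigma$ has eigenvalues $x_1\ge x_2\ge\dots$, then $\|\pi_\lambda(\sigma)\|=\prod_ix_i^{\lambda_i}$. Therefore
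\begin{equation}\label{eq:env}
\max_{\gamma\in\cP}\|\pi_b(\gamma)\|=w_b,\qquad \bg\le\Omega_n,\qquad[\bg,\Omega_n]=0\qquad(\gamma\in\cP).
\end{equation}
A product of permutation invariant states $\sigma_{A^n},\tau_{B^n}$ is block diagonal and acts trivially on each $S_b$. Hence, for operators $X_b\ge0$,
\begin{equation}\label{eq:sym}
\sum_b\tr[(\sigma_{A^n}\otimes\tau_{B^n})P_bX_b]\le\max_b\|[X_b]_b\|.
\end{equation}

\subsection{Divergences and R\'enyi mutual information}
The Petz and sandwiched divergences are
\[
D_s(\rho\|\gamma)=\frac{\log Q_s(\gamma)}{s-1},\quad Q_s(\gamma):=\tr[\rho^s\gamma^{1-s}],\qquad
\widetilde D_s(\rho\|\gamma)=\frac{\log\tr[(\gamma^{\frac{1-s}{2s}}\rho\gamma^{\frac{1-s}{2s}})^s]}{s-1},
\]
with the usual support conventions and limits. Their minima over $\gamma\in\cP$ are $I_s$ and $\tI_s$. The relative entropy is denoted by $D$. We use the following facts from~\cite{BurriP} and from the proofs of~\cite[Theorems~1 and~3]{Burri}.
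\begin{itemize}
\item[(F1)] $I_s$ is continuously differentiable on $(\frac12,1)$. Let $R_{1/2}:=I_{1/2}-\frac14\frac{\partial}{\partial s^+}I_s|_{s=1/2}\ge0$. For $R\in(R_{1/2},I)$, the supremum in~\eqref{eq:E} is positive and attained.
\item[(F2)] $\tI_s$ is continuous and non-decreasing on $[1,\infty]$, and continuously differentiable on $(1,\infty)$. The function $R(s):=\tI_s+s(s-1)\frac{\mathrm d}{\mathrm ds}\tI_s$ is non-decreasing and tends to $I$ as $s\to1$. Let $R_\infty:=\lim_{s\to\infty}R(s)$. For $R=R(s)$, the supremum in~\eqref{eq:Esc} is attained at $s$. For $R\ge R_\infty$, it equals $R-\tI_\infty$.
\end{itemize}

\subsection{Binary quantum state discrimination}
A test is an operator $0\le T\le1$ on $A^{\otimes n}\otimes B^{\otimes n}$. We set
\[
\aiid(\varepsilon):=\min\{\tr[\br(1-T)]:\ \tr[\bg T]\le\varepsilon\text{ for all }\gamma\in\cP\}.
\]
The quantity $\asym(\varepsilon)$ is defined by imposing the constraint on all products $\sigma_{A^n}\otimes\tau_{B^n}$ of permutation invariant states. Thus $\aiid\le\asym$, so optimality only needs to be proved for $\aiid$. The Hoeffding exponent of a single alternative is
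\begin{equation}\label{eq:H}
H_R(\gamma):=\sup_{u\in(0,1)}H_{R,u}(\gamma),\qquad H_{R,u}(\gamma):=-\frac{(1-u)R+\log Q_u(\gamma)}{u}.
\end{equation}

\section{Main results}\label{sec:main}

\subsection{Direct regime above $R_{1/2}$}\label{ssec:direct}
\paragraph{Problem formulation.}
We seek the order of the type-I error in the whole range in which~\eqref{eq:E} gives a positive exponent.

\begin{thm}[Order of the type-I error]\label{thm:direct}
Let $\rho$ be correlated and $R\in(R_{1/2},I)$. The supremum in~\eqref{eq:E} is attained at a unique $s\in(\frac12,1)$, and
\[
\aiid(e^{-nR})\asymp n^{-1/(2s)}e^{-nE(R)}.
\]
If $\rho>0$, then $\asym(e^{-nR})$ has the same order.
\end{thm}
\begin{proof}See Appendix~\ref{app:direct}.\end{proof}

The test compares $\br$ with a multiple of $\Omega_n$. This operator lies below a mixture of i.i.d.\ states whose density is of order $n^{N/2}$. Only a ball of radius $n^{-1/2}$ around the optimal product state contributes to the error, and its volume cancels the density. For $\asym$ we also need a local limit estimate on the group of local unitaries.

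\begin{rem}[The rank condition cannot be dropped]\label{rem:copy}
Let $\rho=p|00\rangle\langle00|+(1-p)|11\rangle\langle11|$ with $\frac12<p<1$. For every $R\in(0,I)$,
\[
\asym(e^{-nR})\ge c\,n^{(1-s)/s}\,\aiid(e^{-nR}).
\]
This is shown in Appendix~\ref{app:copy}.
\end{rem}

\subsection{Direct regime including low rates}\label{ssec:low}
\paragraph{Problem formulation.}
Below $R_{1/2}$, formula~\eqref{eq:E} can fail even classically~\cite{LP}, and the hardest alternative need not be unique. We ask how much the different alternatives contribute to the error.

\begin{thm}[Laplace integral formula]\label{thm:low}
Let $\rho>0$ be correlated and $R\in(0,I)$. The minimum $E_*(R):=\min_{\gamma\in\cP}H_R(\gamma)$ is attained. Every minimizer $\gamma$ is positive definite and has a unique optimal order $u=s(\gamma)$ in~\eqref{eq:H}. Call $R$ \emph{regular} if all minimizers have the same order $s$.

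All but countably many $R\in(0,I)$ are regular. For regular $R$, there are a rational $\kappa\in[0,N/2)$ and an integer $m\ge0$ such that
\[
\aiid(e^{-nR})\asymp n^{\frac N2-\frac1{2s}}\int_{\cP}e^{-nH_R(\gamma)}\dd\gamma
\asymp n^{\kappa-\frac1{2s}}(\log n)^m e^{-nE_*(R)}.
\]
\end{thm}
\begin{proof}See Appendix~\ref{app:low}.\end{proof}

The test is the same as before. For optimality, we attach a Hilbert--Schmidt operator to each nearly hardest alternative. Operators of well separated alternatives are almost orthogonal, so the corresponding errors add up.

\begin{rem}[Additional powers of $n$ occur]\label{rem:werner}
Let $\rho=(1-\epsilon)\psi^-+\epsilon\,1/4$, where $\psi^-$ is the two-qubit singlet and $\epsilon>0$ is small. Then $\kappa\ge1$ for all sufficiently small regular $R$. This is shown in Appendix~\ref{app:werner}.
\end{rem}

\subsection{Strong converse regime}\label{ssec:sc}
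\paragraph{Problem formulation.}
For $R>I$, we seek the order of the probability of correctly accepting $\rho$. The assumption $I\neq\tI_\infty$ of~\cite{Burri} is not needed.

\begin{thm}[Order of the success probability]\label{thm:sc}
Let $\rho$ be correlated.
\begin{itemize}
\item[(a)] Let $I<R<R_\infty$. Choose $s\in(1,\infty)$ with $R(s)=R$, and let $\gamma_s\in\cP$ minimize $\widetilde D_s(\rho\|\cdot)$. Then
\[
1-\aiid(e^{-nR})\asymp e^{-n\Es(R)}\cdot
\begin{cases}n^{-1/(2s)}&\text{if }[\rho,\gamma_s]=0,\\ n^{-1/2}&\text{if }[\rho,\gamma_s]\ne0.\end{cases}
\]
If $\rho>0$, then $1-\asym(e^{-nR})$ has the same order.
\item[(b)] $R_\infty$ is finite, and $1-\aiid(e^{-nR})\asymp e^{-n(R-\tI_\infty)}$ for every $R\ge R_\infty$.
\end{itemize}
\end{thm}
\begin{proof}See Appendix~\ref{app:sc}.\end{proof}

Here the test is confined to the subspace on which $\Omega_n\le e^K\gamma_s^{\otimes n}$, with $K$ independent of $n$. On this subspace, one alternative dominates all i.i.d.\ alternatives up to a constant. We show that the confinement costs only a constant factor.

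\appendix
\section{Lemmas for Section~\ref{sec:main}}

\subsection{Tilted distributions}
\begin{lem}\label{lem:be}
Let $L$ be a sum of $n$ i.i.d.\ real random variables that are bounded by $M$ in absolute value and have variance at least $v>0$. There are $C,c,\ell,n_0$, depending only on $M$ and $v$, such that for $n\ge n_0$
\[
\Pr[x\le L\le x+1]\le\frac C{\sqrt n}\ \ \text{for all }x,\qquad
\Pr[x\le L\le x+\ell]\ge\frac c{\sqrt n}\ \ \text{if }|x-\E L|\le\sqrt n.
\]
\end{lem}
\begin{proof}
By the Berry--Esseen theorem, the probability of an interval differs from its Gaussian value by at most $C/\sqrt n$. The Gaussian value is $O(1/\sqrt n)$ for the first interval. For the second it is at least $c\ell/\sqrt n$ when $\ell\le\sqrt n$. Choose $\ell$ large.
\end{proof}

Let $\br=\sum_ip_i\Pi_i$ and $\bg=\sum_jq_j\Gamma_j$ be spectral decompositions in which only non-zero eigenvalues are listed. For $t>0$, put
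\[
e_n(\gamma,t):=\sum_{i,j}\min(p_i,tq_j)\tr[\Pi_i\Gamma_j].
\]
The Nussbaum--Szko\l a bound~\cite{NS} states that every test satisfies
\begin{equation}\label{eq:ns}
\tr[\br(1-T)]+t\tr[\bg T]\ge\tfrac12e_n(\gamma,t).
\end{equation}
For $u\in(0,1)$, let $\E_u$ refer to the distribution $p_i^uq_j^{1-u}\tr[\Pi_i\Gamma_j]/Q_u(\gamma)^n$. Under this distribution, $L=L_{ij}:=\log(p_i/q_j)$ has the law of a sum of $n$ i.i.d.\ variables with mean $\partial_u\log Q_u(\gamma)$ and variance $\partial_u^2\log Q_u(\gamma)$. Moreover,
\begin{equation}\label{eq:tilt}
e_n(\gamma,t)=t^{1-u}Q_u(\gamma)^n\,\E_u\big[\min(e^{(1-u)(L-\log t)},e^{-u(L-\log t)})\big]\le t^{1-u}Q_u(\gamma)^n.
\end{equation}
The inequality also holds if $Q_u(\gamma)=0$. Suppose that $(u,\gamma)$ ranges over a compact subset of $(0,1)\times\cP_+$ on which the variance is positive. Summing Lemma~\ref{lem:be} over unit intervals gives
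\begin{equation}\label{eq:sharp}
e_n(\gamma,t)\le Cn^{-1/2}t^{1-u}Q_u(\gamma)^n\qquad\text{for all }t>0.
\end{equation}
Finally, for any real $E$ and $t=\theta e^{n(R-E)}$, definition~\eqref{eq:H} gives
\begin{equation}\label{eq:id}
t^{1-u}Q_u(\gamma)^n=\theta^{1-u}e^{-nE}e^{-nu(H_{R,u}(\gamma)-E)}.
\end{equation}

\subsection{The envelope and the test}
\begin{lem}\label{lem:sw}
(a) For every compact $\cK\subset\cP_+$, there are measures $\nu_n$ on $\cP$ that are invariant under local unitaries, have polynomially bounded total mass, satisfy $\nu_n\le Cn^{N/2}\mathrm d\gamma$ on $\cK$, and obey
\[
\Omega_n^u\le\int\bg^u\dd\nu_n(\gamma)\qquad\text{for all }u\in(0,1].
\]
(b) For all $X$ and $b$, \ $\|[X]_b\|\le Cn^{N/2}w_b\int|\tr[XU^{\otimes n}]|\dd U$.
\end{lem}
\begin{proof}
Consider one party, of dimension $d$. The dimension formulas~\cite{FH} and Stirling's formula give, uniformly in $\lambda$,
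\[
r_\lambda:=\frac{\dim V_\lambda}{\dim S_\lambda}=\frac{\prod_{i=1}^d(\lambda_i+d-i)!}{n!\prod_{k<d}k!}\asymp w_\lambda\,n^{-1/2}\prod_{i=1}^d(\lambda_i+1)^{d-i+1/2}.
\]
Hence $r_\lambda\le Cn^{(d^2-1)/2}w_\lambda$ for all $\lambda$. For fixed $\delta>0$, the reverse inequality holds with another constant whenever $\lambda_d\ge\delta n$.

(a) The measure $\mathrm d\sigma$ is the law of the marginal of a random pure state on $\mathbb C^d\otimes\mathbb C^d$~\cite{ZS}. The symmetric subspace of $(\mathbb C^d\otimes\mathbb C^d)^{\otimes n}$ is $\bigoplus_\lambda V_\lambda\otimes V_\lambda$. Consequently,
\[
\int\sigma^{\otimes n}\dd\sigma=\binom{n+d^2-1}{n}^{-1}\sum_\lambda r_\lambda P_\lambda.
\]
Thus the mixture with measure $Cn^{(d^2-1)/2}\mathrm d\sigma$ is at least $w_\lambda$ on each block with $\lambda_d\ge\delta n$. For every other $\lambda$, add the uniform measure of mass $\dim V_\lambda$ on the unitary orbit of $\operatorname{diag}(\lambda/n)$. By Schur's lemma, it contributes $\tr\pi_\lambda(\operatorname{diag}(\lambda/n))\ge w_\lambda$ on block $\lambda$. The total mass is polynomial in $n$.

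Choose $\delta$ below all eigenvalues of the marginals of states in $\cK$, and let $\nu_n$ be the product of the measures of the two parties. This proves the case $u=1$. For $u<1$, multiply by $\Omega_n^{u-1}$ and note that $\bg\,\Omega_n^{u-1}\le\bg^u$ by~\eqref{eq:env}.

(b) We have $\tr[XU^{\otimes n}]=\sum_b\dim S_b\tr[[X]_b\pi_b(U)]$. By Schur orthogonality,
\[
[X]_b=r_\lambda r_{\lambda'}\int\tr[XU^{\otimes n}]\,\pi_b(U)^\dagger\dd U.\qedhere
\]
\end{proof}

If $\cK$ is a neighborhood of $\gamma_0\in\cP_+$, then (a) implies, for each $c>0$,
\begin{equation}\label{eq:gauss}
\int e^{-cn\|\gamma-\gamma_0\|_2^2}\dd\nu_n(\gamma)\le C.
\end{equation}
We will combine this with the following bound for states $\sigma,\sigma'$ and $\beta\in(0,1)$:
\begin{equation}\label{eq:hell}
\tr[\sigma^{1-\beta}\sigma'^{\beta}]\le1-\min(\beta,1-\beta)\|\sqrt\sigma-\sqrt{\sigma'}\|_2^2\le1-\tfrac14\min(\beta,1-\beta)\|\sigma-\sigma'\|_2^2.
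\end{equation}
Indeed, the left side is convex in $\beta$, is at most $1$, and equals $1-\frac12\|\sqrt\sigma-\sqrt{\sigma'}\|_2^2$ at $\beta=\frac12$.

\begin{lem}\label{lem:test}
Let $\nu_n$ be as in Lemma~\ref{lem:sw}. For each $t>0$ there is a test $T_t$ with
\begin{equation}\label{eq:test}
\tr[\br(1-T_t)]\le4\int e_n(\gamma,t)\dd\nu_n(\gamma),\qquad\tr[\bg T_t]\le\frac4te_n(\gamma,t)\quad(\gamma\in\cP),
\end{equation}
and $P_bT_tP_b\le4P_b\{tw_b\le\br\}P_b$ for every $b$.
\end{lem}
\begin{proof}
We use the measurement of~\cite{CL}. Give $\Pi_i$ the weight $p_i$ and $P_b$ the weight $tw_b$. Measure these projections in order of decreasing weight, with the $\Pi_i$ first in ties. Accept if the first positive outcome belongs to some $\Pi_i$.

Gao's union bound~\cite{Gao} states that successive projective tests $\Lambda_1,\dots,\Lambda_k$ on a state $\eta$ all succeed with probability at least $1-4\sum_l\tr[\eta(1-\Lambda_l)]$. Apply it to a state in the range of one listed projection, and to the event that this projection gives the first positive outcome. Projections within each family are orthogonal, so
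\[
\Pi_i(1-T_t)\Pi_i\le4\sum_{b:\,tw_b>p_i}\Pi_iP_b\Pi_i,\qquad P_bT_tP_b\le4\sum_{i:\,p_i\ge tw_b}P_b\Pi_iP_b.
\]
The $\Gamma_j$ commute with the $P_b$, and $\Gamma_jP_b\ne0$ implies $q_j\le w_b$. Hence
\[
\tr[\bg T_t]\le4\sum_{p_i\ge tw_b}q_j\tr[\Pi_i\Gamma_jP_b]\le\frac4te_n(\gamma,t).
\]
By Lemma~\ref{lem:sw}(a), $P_b\le w_b^{-1}\int\bg P_b\dd\nu_n$. Therefore
\[
\tr[\br(1-T_t)]\le4\int\sum_{p_i<tw_b}\frac{p_iq_j}{w_b}\tr[\Pi_i\Gamma_jP_b]\dd\nu_n(\gamma).
\]
In every non-zero term, $p_iq_j/w_b\le\min(p_i,tq_j)$.
\end{proof}

\subsection{Overlaps of tensor powers}
For non-zero operators $X,Y$, let $\cos(X,Y):=|\tr[X^\dagger Y]|/(\|X\|_2\|Y\|_2)$.

\begin{lem}\label{lem:geo}
Let $\eta>0$ be a correlated state, $\cK\subset\cP_+$ compact, and $f$ a Schwartz function.

(a) Fix $p,q\in\mathbb R$. Uniformly in $X\ne0$ and $\gamma\in\cK$,
\[
\iint|f(y)|\cos(X,\eta^{p+iy}\gamma^qU)^n\dd U\dd y\le Cn^{-(N+1)/2}.
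\]
(b) Fix $s\in(0,1)$. There is $\delta>0$ such that, uniformly in $X\neq0$, measurable $\cS\subset\cK$ and measurable functions $u:\cS\to[s-\delta,s+\delta]$,
\[
\int_\cS\int|f(y)|\cos\big(X,\eta^{u(\gamma)/2+iy}\gamma^{(1-u(\gamma))/2-iy}\big)^n\dd y\dd\gamma\le Cn^{-(N+1)/2}.
\]
\end{lem}
\begin{proof}
The angle $\Delta(X,Y):=\arccos\cos(X,Y)$ is the Fubini--Study metric on rays of operators, and $\cos\Delta\le e^{-\Delta^2/2}$. Multiplying both arguments on either side by an operator of bounded condition number changes $\Delta$ by a bounded factor.

The rays of product operators form a compact complex submanifold. Its tangent space at the identity consists of the operators $X\otimes1+1\otimes Y$, modulo the identity. It does not contain $\log\eta$, since $\eta$ is correlated. For small complex $z$, the distance of $\eta^z$ from this submanifold is therefore at least $c|z|$.

Let $g,g'$ be product operators of bounded condition number. Let $z,z'$ have bounded real parts, with $|z-z'|$ small. Then
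\[
\Delta(\eta^zg,\eta^{z'}g')\asymp\Delta(\eta^{z-z'}g,g')\asymp\Delta(\eta^{z-z'},g'g^{-1})\ge c|z-z'|.
\]
Also $\Delta(g,g')\le C|z-z'|+\Delta(\eta^{z-z'}g,g')$. Together these give
\begin{equation}\label{eq:trans}
|z-z'|+\Delta(g,g')\le C\Delta(\eta^zg,\eta^{z'}g').
\end{equation}

Restrict $y$ to an interval $J$ of a small fixed length. Consider two parameter values whose operators are both within angle $r$ of $X$, and hence within angle $2r$ of each other.

In case (a), \eqref{eq:trans} gives $|y-y'|+\Delta(U,U')\le Cr$. The local unitaries modulo phases form a compact group of dimension $N$.

In case (b), it gives $|y-y'|+|u-u'|+\Delta(g,g')\le Cr$, where $g=\gamma^{(1-u)/2-iy}$. The state $\gamma$ is the normalization of $(gg^\dagger)^{1/(1-u)}$, which is a Lipschitz function of $u$ and of the ray of $g$. So $\|\gamma-\gamma'\|_2\le Cr$.

In both cases, the parameters within angle $r$ of $X$ have measure at most $Cr^{N+1}$. The integral over $y\in J$ is thus at most $Cn^{-(N+1)/2}\sup_J|f|$. Sum over a partition of $\mathbb R$ into such intervals.
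\end{proof}

\section{Proofs for Section~\ref{ssec:direct}}

\subsection{Lemma for Theorem~\ref{thm:direct}}
The next lemma quantifies the uniqueness of the minimizer proved in~\cite{BurriP}.

\begin{lem}\label{lem:growth}
Let $s\in(\frac12,1)$, and let $\gamma_*=\sigma_*\otimes\tau_*$ maximize $Q_s$ on $\cP$, with value $Q$. Then $\gamma_*>0$, and $Q_s(\gamma)\le Qe^{-c\|\gamma-\gamma_*\|_2^2}$ for all $\gamma\in\cP$.
\end{lem}
\begin{proof}
Put $\beta:=2(1-s)\in(0,1)$. Suppose that $\gamma_*$ has a non-zero kernel projection $P$. Then $\tr[\rho^sP]>0$, since $\rho_A,\rho_B>0$. Mixing each factor of $\gamma_*$ with weight $\epsilon$ of the maximally mixed state gives a value at least $(1-\epsilon)^\beta Q+c\epsilon^\beta$. This exceeds $Q$ for small $\epsilon$. Hence $\gamma_*>0$.

Optimizing one factor at a time, the equality condition in H\"older's inequality gives $\tr_B[\rho^s\tau_*^{1-s}]=Q\sigma_*^s$ and $\tr_A[\rho^s\sigma_*^{1-s}]=Q\tau_*^s$. The function $F(X,Y):=\tr[\rho^s(\sqrt X\otimes\sqrt Y)]$ is jointly concave~\cite{Ando} and homogeneous of degree one. It is therefore bounded above by its differential at $(\sigma_*^\beta,\tau_*^\beta)$. At the point $(\sigma^\beta,\tau^\beta)$, this reads
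\[
Q_s(\sigma\otimes\tau)\le\tfrac Q2\big(\tr[\sigma_*^{1-\beta}\sigma^\beta]+\tr[\tau_*^{1-\beta}\tau^\beta]\big).
\]
Now apply~\eqref{eq:hell}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:direct}}\label{app:direct}
Let $s$ attain $E:=E(R)>0$, see (F1). Let $\gamma_*,Q$ be as in Lemma~\ref{lem:growth}, and put $\phi(u):=\log Q_u(\gamma_*)$. We have $H_{R,u}(\gamma_*)\ge\frac{1-u}u(I_u-R)$, with equality at $u=s$. Both sides are differentiable, so both have derivative zero at $s$. This gives
\begin{equation}\label{eq:stat}
s\phi'(s)-\phi(s)=R,\qquad\phi'(s)=R-E.
\end{equation}
If the variance $\phi''$ vanished anywhere, then $\phi$ would be affine. Since $\phi(1)=0$, \eqref{eq:stat} would give $E=0$. Hence $\phi''>0$, and $u\phi'(u)-\phi(u)$ is strictly increasing. So $s$ is the only maximizer of $u\mapsto H_{R,u}(\gamma_*)$, and therefore the only maximizer in~\eqref{eq:E}.

Let $\cK\subset\cP_+$ be a compact neighborhood of $\gamma_*$ on which the variance at order $s$ is positive. For a constant $\vartheta>0$, set $t:=\vartheta n^{-1/(2s)}e^{n(R-E)}$. By~\eqref{eq:id},
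\begin{equation}\label{eq:scale}
n^{-1/2}t^{1-s}Q^n=\vartheta^{1-s}n^{-1/(2s)}e^{-nE},\qquad n^{-1/2}t^{-s}Q^n=\vartheta^{-s}e^{-nR}.
\end{equation}
The constants $c,C$ below do not depend on $\vartheta$.

\subsubsection{Proof of achievability}
For all $\gamma\in\cP$,
\[
e_n(\gamma,t)\le Cn^{-1/2}t^{1-s}Q^ne^{-cn\|\gamma-\gamma_*\|_2^2}.
\]
On $\cK$, this follows from~\eqref{eq:sharp} and Lemma~\ref{lem:growth}. Off $\cK$, use~\eqref{eq:tilt} instead and absorb the factor $\sqrt n$ by decreasing $c$. Now \eqref{eq:test}, \eqref{eq:gauss} and~\eqref{eq:scale} give
\[
\tr[\br(1-T_t)]\le C\vartheta^{1-s}n^{-1/(2s)}e^{-nE},\qquad\max_{\gamma\in\cP}\tr[\bg T_t]\le C\vartheta^{-s}e^{-nR}.
\]
A large $\vartheta$ proves the upper bound on $\aiid$.

Now let $\rho>0$. We show that the same type-II bound holds for permutation invariant alternatives. Fix $b$ and put $k(x):=1/\cosh(sx)$. Since $e^{sx}k(x)\ge1$ for $x\ge0$,
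\[
\{tw_b\le\br\}\le X:=\int\hat k(y)\Big(\frac{\br}{tw_b}\Big)^{s+iy}\dd y.
\]
By Lemma~\ref{lem:test}, \eqref{eq:sym} and~\eqref{eq:scale}, it suffices to prove, uniformly in $b$, that
\begin{equation}\label{eq:goal}
\|[X]_b\|\le Cn^{-1/2}t^{-s}Q^n.
\end{equation}

For $\gamma,\gamma'\in\cP$, put $g:=\gamma^{(1-s)/2}$, $g':=\gamma'^{(1-s)/2}$ and $G_\gamma:=\pi_b(g)$. Then $G_\gamma[X]_bG_{\gamma'}=[g^{\otimes n}Xg'^{\otimes n}]_b$. Lemma~\ref{lem:sw}(b) bounds the norm of this operator by
\[
Cn^{N/2}w_b^{1-s}t^{-s}\big(Q_s(\gamma)Q_s(\gamma')\big)^{n/2}\iint|\hat k(y)|\cos(\rho^{s/2}g,\rho^{s/2+iy}g'U)^n\dd U\dd y.
\]
For $\gamma'\in\cK$, the integral is at most $Cn^{-(N+1)/2}$ by Lemma~\ref{lem:geo}(a). For $\gamma'\notin\cK$, the integral is bounded and $(Q_s(\gamma')/Q)^n$ is exponentially small. In both cases, Lemma~\ref{lem:growth} yields
\begin{equation}\label{eq:kernel}
\|G_\gamma[X]_bG_{\gamma'}\|\le Cw_b^{1-s}n^{-1/2}t^{-s}Q^ne^{-cn(\|\gamma-\gamma_*\|_2^2+\|\gamma'-\gamma_*\|_2^2)}.
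\end{equation}
By Schur's lemma and Lemma~\ref{lem:sw}(a), $\int G_\gamma^2\dd\nu_n=c_b1$ with $c_b\ge w_b^{1-s}$. Insert this identity on both sides of $[X]_b$. For unit vectors $v,v'$, the Cauchy--Schwarz inequality gives
\begin{align*}
c_b^2|\langle v,[X]_bv'\rangle|&\le\iint\|G_\gamma v\|\,\|G_\gamma[X]_bG_{\gamma'}\|\,\|G_{\gamma'}v'\|\dd\nu_n(\gamma)\dd\nu_n(\gamma')\\
&\le c_b\Big(\iint\|G_\gamma[X]_bG_{\gamma'}\|^2\dd\nu_n(\gamma)\dd\nu_n(\gamma')\Big)^{1/2}.
\end{align*}
Together with~\eqref{eq:kernel} and~\eqref{eq:gauss}, this proves~\eqref{eq:goal}.\qed

\subsubsection{Proof of optimality}
For $\gamma=\gamma_*$, \eqref{eq:stat} gives $\E_sL=\log t+O(\log n)$. By~\eqref{eq:tilt} and Lemma~\ref{lem:be}, $e_n(\gamma_*,t)\ge cn^{-1/2}t^{1-s}Q^n$. Then \eqref{eq:ns} and~\eqref{eq:scale} give
\[
\aiid(e^{-nR})\ge(c\vartheta^{1-s}-\vartheta)\,n^{-1/(2s)}e^{-nE}.
\]
Choose $\vartheta$ small.\qed

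\subsection{Example for Remark~\ref{rem:copy}}\label{app:copy}
For this state, $R_{1/2}=0$, and $I_s$ is the R\'enyi entropy of $(p,1-p)$ of order $s/(2s-1)$~\cite[Appendix~B]{Burri}. By the variational formula for the R\'enyi entropy, $E(R)$ is then the binary relative entropy $D(q\|1-p)$, where $q<1-p$ has binary entropy $h_2(q)=R$. This function of $R$ is smooth, with derivative $-(1-s)/s$.

Let $k\le n/2$ be the largest integer with $\binom nk\le e^{nR}/2$. Take $\sigma_{A^n}$ and $\tau_{B^n}$ to be uniform on the strings $x$ with $k$ ones. For a feasible test, the average of $\langle xx|T|xx\rangle$ over these strings is at most $\binom nke^{-nR}\le\frac12$. Stirling's formula gives $h_2(k/n)=R+\frac{\log n}{2n}+O(\frac1n)$, and
\[
\asym(e^{-nR})\ge\tfrac12\binom nk(1-p)^kp^{n-k}\asymp n^{-1/2}e^{-nE(h_2(k/n))}\asymp n^{\frac{1-s}s-\frac1{2s}}e^{-nE(R)}.
\]
Compare this with Theorem~\ref{thm:direct}.

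\section{Proofs for Section~\ref{ssec:low}}

\subsection{Proof of Theorem~\ref{thm:low}}\label{app:low}
\paragraph{The minimizers.}
The function $H_R$ is lower semicontinuous. It is positive because $R<I\le D(\rho\|\gamma)$. So its minimum $E:=E_*(R)$ is positive and is attained on a compact set $\mathcal M$.

Let $p_0>0$ be the least eigenvalue of $\rho$. Since $Q_u(\gamma)\ge p_0^u$, there is $u_0>0$ such that $H_{R,u}(\gamma)<0$ for all $u<u_0$ and all $\gamma$. Suppose that one factor of $\gamma$ is singular. Mix that factor with weight $\epsilon$ of a pure state in its kernel. For $u\in[u_0,1)$, the resulting state $\gamma_\epsilon$ satisfies
\[
Q_u(\gamma_\epsilon)\ge(1-\epsilon)^{1-u}Q_u(\gamma)+p_0\epsilon^{1-u}\ge(1-\epsilon+p_0\epsilon^{1-u_0})\,Q_u(\gamma).
\]
The last factor exceeds $1$ for small $\epsilon$, so $H_R(\gamma_\epsilon)<H_R(\gamma)$. Hence $\mathcal M\subset\cP_+$.

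For $\gamma\in\cP_+$, the function $\phi(u):=\log Q_u(\gamma)$ vanishes at $0$ and $1$. It is not identically zero, since $\gamma\ne\rho$, and so $\phi''>0$. Thus $u\phi'(u)-\phi(u)$ increases strictly from $0$ to $D(\rho\|\gamma)>R$. The unique optimal order $s(\gamma)\in[u_0,1)$ is the point where it equals $R$, and
\begin{equation}\label{eq:mean}
\phi'(s(\gamma))=R-H_R(\gamma).
\end{equation}
By the implicit function theorem, $s(\gamma)$ and $H_R(\gamma)$ are real analytic on $(0,I)\times\cP_+$. Moreover, $\partial_RH_R(\gamma)=1-1/s(\gamma)$.

If $R$ is not regular, two minimizers have different slopes $\partial_RH_R$. For a rational $q$ strictly between these slopes, $R'\mapsto E_*(R')-qR'$ has a strict local maximum at $R$. A real function has only countably many strict local maxima, so only countably many rates are not regular.

\paragraph{The integral.}
Let $R$ be regular, put $f:=H_R-E$, and let $\cK\subset\cP_+$ be a compact neighborhood of $\mathcal M$. Off $\cK$, we have $f\ge c$ by semicontinuity. On $\cP_+$, the function $f$ is analytic, non-negative and not identically zero, and its zero set is compact. We use two standard facts about such functions.
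\begin{itemize}
\item The \L ojasiewicz inequality~\cite{BM} states that $\operatorname{dist}(\gamma,\mathcal M)\le Cf(\gamma)^\zeta$ on $\cK$, for some $\zeta>0$.
\item By resolution of singularities~\cite[Chapters~4 and~7]{Wat}, the volume of $\{f\le x\}$ is of order $x^\omega|\log x|^m$ as $x\to0$, for a rational $\omega>0$ and an integer $m\ge0$.
\end{itemize}
Let $v_n$ be the volume of $\cS_n:=\{f\le1/n\}$. Integration over level sets gives, for each fixed $c>0$,
\begin{equation}\label{eq:vol}
\int_\cP e^{-cnf}\dd\gamma\asymp v_n\asymp n^{-\omega}(\log n)^m.
\end{equation}
Since $f\le C\operatorname{dist}(\cdot,\mathcal M)^2$ on $\cK$, we have $\kappa:=N/2-\omega\ge0$. It remains to show that
\begin{equation}\label{eq:lowgoal}
\aiid(e^{-nR})\asymp v_n\,n^{N/2-1/(2s)}e^{-nE}.
\end{equation}

Put $\theta:=\vartheta n^{-1/(2s)}$ and $t:=\theta e^{n(R-E)}$. The constants $c,C$ will not depend on $\vartheta$, although the least admissible $n$ may. By regularity and the \L ojasiewicz inequality, $|s(\gamma)-s|\le Cf(\gamma)^\zeta$ on $\cK$. Therefore
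\begin{equation}\label{eq:theta}
\big|\log\theta^{s-s(\gamma)}\big|\le Cf(\gamma)^\zeta\log n\le1+\tfrac12u_0nf(\gamma)\qquad(\gamma\in\cK).
\end{equation}
For the last step, distinguish the cases $f\le n^{-1/2}$ and $f>n^{-1/2}$.

\subsubsection{Proof of achievability}
On $\cK$, apply \eqref{eq:sharp}, \eqref{eq:id} and~\eqref{eq:theta} with $u=s(\gamma)$. This gives
\[
e_n(\gamma,t)\le Cn^{-1/2}\theta^{1-s}e^{-nE}e^{-u_0nf(\gamma)/2}.
\]
Off $\cK$, choose $u$ with $H_{R,u}(\gamma)\ge E+c$. Necessarily $u\ge u_0$. Since $\theta\le1$, \eqref{eq:tilt} and~\eqref{eq:id} give $e_n(\gamma,t)\le e^{-n(E+cu_0)}$.

By Lemma~\ref{lem:test}, the type-II error of $T_t$ is at most $C\vartheta^{-s}e^{-nR}$. By the same lemma, Lemma~\ref{lem:sw}(a) and~\eqref{eq:vol}, its type-I error is at most $C\vartheta^{1-s}v_nn^{N/2-1/(2s)}e^{-nE}$. Choose $\vartheta$ large.\qed

\subsubsection{Proof of optimality}
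Take $\ell$ from Lemma~\ref{lem:be}, uniformly over $\gamma\in\cK$ and $u=s(\gamma)$. Let $h\ge0$ be smooth and compactly supported, with $h\ge1$ on $[0,\ell]$. For $\gamma\in\cS_n$ and $u=s(\gamma)$, define
\[
Z_\gamma:=\sum_{i,j}h(L_{ij}-\log t)\Big(\frac{p_i^uq_j^{1-u}}{Q_u(\gamma)^n}\Big)^{1/2}\Pi_i\Gamma_j
=\int\hat h(y)\,t^{-iy}\Big(\frac{\rho^{u/2+iy}\gamma^{(1-u)/2-iy}}{Q_u(\gamma)^{1/2}}\Big)^{\otimes n}\dd y.
\]
Let $Z:=\int_{\cS_n}Z_\gamma\dd\gamma$. The operator in the last parentheses has unit $2$-norm, and $s(\gamma)\to s$ uniformly on $\cS_n$. Expanding $\|Z\|_2^2$ and applying Lemma~\ref{lem:geo}(b) to one pair of integration variables gives
\begin{equation}\label{eq:Z1}
\|Z\|_2^2\le Cv_nn^{-(N+1)/2}.
\end{equation}

On $\cS_n$, \eqref{eq:mean} gives $\E_uL=\log t+O(\log n)$. Also, \eqref{eq:id} and~\eqref{eq:theta} give $t^{1-u}Q_u(\gamma)^n\asymp\theta^{1-s}e^{-nE}$. The operators $\Pi_i\Gamma_j$ are orthogonal in the Hilbert--Schmidt inner product. So Lemma~\ref{lem:be} yields
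\begin{align}
\tr[\br^{1/2}Z_\gamma]&=Q_u(\gamma)^{n/2}\,\E_u\big[h(L-\log t)e^{(1-u)L/2}\big]\ge cn^{-1/2}\theta^{(1-s)/2}e^{-nE/2},\label{eq:Z2}\\
\|\br^{1/2}Z_\gamma\bg^{-1/2}\|_2^2&=\E_u\big[h(L-\log t)^2e^L\big]\le Ctn^{-1/2}.\label{eq:Z3}
\end{align}

Let $T$ be a feasible test with type-I error $\alpha$. Then $\|(1-T)\br^{1/2}\|_2^2\le\alpha$, and $\|\bg^{1/2}T\|_2^2\le e^{-nR}$ for all $\gamma\in\cP$. Write
\[
\tr[\br^{1/2}Z]=\tr[(1-T)\br^{1/2}Z]+\int_{\cS_n}\tr\big[(\br^{1/2}Z_\gamma\bg^{-1/2})(\bg^{1/2}T)\big]\dd\gamma.
\]
The Cauchy--Schwarz inequality and \eqref{eq:Z1}--\eqref{eq:Z3} give
\[
cv_nn^{-1/2}\theta^{(1-s)/2}e^{-nE/2}\le C\big(\alpha v_nn^{-(N+1)/2}\big)^{1/2}+Cv_nn^{-1/4}\theta^{1/2}e^{-nE/2}.
\]
The ratio of the last term to the left side is $C\vartheta^{s/2}$, which is at most $\frac12$ for small $\vartheta$. Solving for $\alpha$ gives the lower bound in~\eqref{eq:lowgoal}.\qed

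\subsection{Example for Remark~\ref{rem:werner}}\label{app:werner}
We have $H_{R,u}(\gamma)=D_{1-u}(\gamma\|\rho)-\frac{1-u}uR$. Hence $H_R(\gamma)$ increases to $D(\gamma\|\rho)$ as $R$ decreases to $0$. This limit is $\frac34\log\frac1\epsilon+O(1)$ for the maximally mixed state, and $\frac12\log\frac1\epsilon+O(1)$ for $|01\rangle\langle01|$. So, for small $\epsilon$ and then small $R$, the maximally mixed state is not a minimizer.

The set $\mathcal M$ is invariant under $V\otimes V$ for $V\in SU(2)$, and every other product state has an orbit of dimension at least $2$. The set $\cS_n$ contains a tube of radius $cn^{-1/2}$ around such an orbit. Therefore $v_n\ge cn^{-(N-2)/2}$, which means $\kappa\ge1$.

\section{Proofs for Section~\ref{ssec:sc}}

\subsection{Lemmas for Theorem~\ref{thm:sc}}
The first lemma collects optimality conditions of the fixed-point type used in~\cite{HT,BurriP}.

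\begin{lem}\label{lem:fix}
Let $s\in(1,\infty)$ and $r:=1-1/s$. Every minimizer $\gamma=\gamma_s$ of $\widetilde D_s(\rho\|\cdot)$ on $\cP$ is positive definite. The state $\xi=\xi_s$ proportional to $(\gamma^{-r/2}\rho\gamma^{-r/2})^s$ satisfies
\[
\xi_A\otimes\xi_B=\gamma,\qquad D(\xi\|\gamma)=R(s),\qquad\rho=e^{r\tI_s}\gamma^{r/2}\xi^{1-r}\gamma^{r/2}.
\]
For $s=\infty$, there is a state $\xi$, with support projection $\xi^0$, such that
\[
\gamma:=\xi_A\otimes\xi_B>0,\qquad D(\xi\|\gamma)=R_\infty,\qquad e^{\tI_\infty}\gamma^{1/2}\xi^0\gamma^{1/2}\le\rho\le e^{\tI_\infty}\gamma.
\]
\end{lem}
\begin{proof}
We have $D(\rho\|\gamma_s)\le\tI_s\le\tI_\infty<\infty$ and $\rho_A,\rho_B>0$. Hence all $\gamma_s$ lie in one compact subset of $\cP_+$.

Write $\gamma=\sigma\otimes\tau$ and vary $X=\sigma^{-r}$. The gradient of $\tr[(\rho^{1/2}(X\otimes\tau^{-r})\rho^{1/2})^s]$ is proportional to $\sigma^{r/2}\xi_A\sigma^{r/2}$. The gradient of the constraint $\tr[X^{-1/r}]=1$ is proportional to $\sigma^{1+r}$. So $\xi_A=\sigma$, and likewise $\xi_B=\tau$.

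At fixed $\gamma$, the derivative of $r\widetilde D_s(\rho\|\gamma)=\log\|\gamma^{-r/2}\rho\gamma^{-r/2}\|_{1/(1-r)}$ with respect to $r$ is $\tr[\xi\log\xi]-\tr[\xi\log\gamma]$. This function touches $r\tI_s$ from above, and the derivative of $r\tI_s$ is $R(s)$. Thus $D(\xi\|\gamma)=R(s)$. The formula for $\rho$ restates the definition of $\xi$.

Let $(\gamma,\xi)$ be a limit point of $(\gamma_s,\xi_s)$ as $s\to\infty$. The first two identities pass to the limit. Along the subsequence, $X_s:=\gamma_s^{-r/2}\rho\gamma_s^{-r/2}$ tends to $X_\infty:=\gamma^{-1/2}\rho\gamma^{-1/2}$, and $\|X_\infty\|=\lim\|X_s\|_s=e^{\tI_\infty}$. The state $\xi$ is the limit of the normalized powers $X_s^s$, so it is supported on the top eigenspace of $X_\infty$. Hence $e^{\tI_\infty}\xi^0\le X_\infty\le e^{\tI_\infty}$.
\end{proof}

Fix such a pair $(\gamma,\xi)$, and write $\bx=\sum_kx_k\Xi_k$ with $x_k>0$. From now on, probabilities refer to the distribution $x_k\tr[\Xi_k\Gamma_jP_b]$ of $(k,j,b)$. Define
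\[
L=L_{jk}:=\log(x_k/q_j)-nR,\qquad Y:=\log(w_b/q_j)\ge0.
\]
Then $L$ has the law of a sum of $n$ i.i.d.\ variables with mean $D(\xi\|\gamma)-R$.

\begin{lem}\label{lem:loc}
For all $K>0$, we have $\Pr[Y>K]\le Ce^{-K/4}$. If $L$ has mean zero and positive variance, then there are constants $\ell,K$ such that
\[
\Pr[a\le L\le a+\ell,\ Y\le K]\ge cn^{-1/2}\qquad\text{for }|a|\le\sqrt n.
\]
\end{lem}
\begin{proof}
The variable $Y$ is the outcome of measuring $Y_A+Y_B$ in the state $\bx$, where $Y_A=\log\Omega_{A^n}-\log\sigma^{\otimes n}$ and $Y_B$ is defined likewise. The states $\xi$ and $\gamma$ have the same marginals. By the Cauchy--Schwarz inequality, Lemma~\ref{lem:sw}(a), \eqref{eq:hell} and~\eqref{eq:gauss},
\[
(\E e^{Y/4})^2\le\E e^{Y_A/2}\,\E e^{Y_B/2}=\tr[\bg^{1/2}\Omega_n^{1/2}]\le\int\big(\tr[\sqrt\gamma\sqrt{\gamma'}]\big)^n\dd\nu_n(\gamma')\le C.
\]
Markov's inequality gives the first claim.

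Let $\Omega':=\Omega_{\lfloor n/2\rfloor}\otimes\Omega_{\lceil n/2\rceil}$. It lies in the algebra generated by the permutations of the $A$ systems and of the $B$ systems. It therefore has the form $\bigoplus_b1_{V_b}\otimes\Omega'_b$, and it commutes with $\bg$ and $\Omega_n$. It dominates every i.i.d.\ product state, so $\Omega'_b\ge w_b$ by~\eqref{eq:env}.

Consequently, $\Pr[a\le L\le a+\ell,\,Y>K]$ can only increase if $Y$ is defined with $\Omega'$ in place of $\Omega_n$. After this replacement, $(L,Y)$ has the law of $(L_1+L_2,Y_1+Y_2)$, with independent pairs $(L_l,Y_l)$ for the two halves. If $Y>K$, then $Y_l>K/2$ for one half. Condition on that half and apply Lemma~\ref{lem:be} to the other. This gives
\[
\Pr[a\le L\le a+\ell,\ Y>K]\le C(1+\ell)e^{-K/8}n^{-1/2}.
\]
Subtract this from the lower bound in Lemma~\ref{lem:be}, and take $K$ large.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sc}}\label{app:sc}
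Take $(\gamma,\xi)$ from Lemma~\ref{lem:fix}, with $s=\infty$ and $r=1$ in part (b). That lemma shows that $R_\infty<\infty$. Put $\Phi:=\bg^{r/2}\bx^{(1-r)/2}$. By (F2) and Lemma~\ref{lem:fix},
\begin{equation}\label{eq:Phi}
\br\ge e^{-n\Es(R)}e^{nrR}\,\Phi\Phi^\dagger,\qquad\text{with equality in part (a).}
\end{equation}

In part (a), $\xi$ commutes with $\gamma$ if and only if $\rho$ does, and $\E L=0$. The variance of $L$ is positive. Otherwise $x_k=e^{nR}q_j$ whenever $\Xi_k\Gamma_j\neq0$. For $n=1$, this says that $\xi^0$ commutes with $\gamma$ and $\xi=e^R\gamma\xi^0$. Lemma~\ref{lem:fix} would then give $\rho=\xi$, and hence $R=D(\rho\|\rho_A\otimes\rho_B)=I$.

In part (b), $\E L\le0$. Thus $\Pr[L\le0]\ge\frac13$ for large $n$, either by the central limit theorem or because $L$ is constant. By Lemma~\ref{lem:loc}, we may fix $K$ with $\Pr[L\le0,Y\le K]\ge\frac14$.

\subsubsection{Proof of achievability}
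In part (a), take $\ell,K$ from Lemma~\ref{lem:loc}, and let $h\ge0$ be smooth and compactly supported, with $h\ge1$ on $[0,\ell]$. Set
\[
(\Lambda,a):=\begin{cases}(\sqrt n,\,0)&\text{if }[\rho,\gamma]\ne0,\\(1,\,-\frac12\log n)&\text{if }[\rho,\gamma]=0.\end{cases}
\]
In both cases $\Lambda e^{-a}=\sqrt n$. In part (b), set $(\Lambda,a):=(1,0)$, and let $h(x):=e^{x/2}$ for $x\le0$ and $h(x):=0$ for $x>0$. Define
\[
\Theta:=\{\Omega_n\le e^K\bg\},\quad M:=\sum_{j,k}h(L_{jk}-a)\Gamma_j\Xi_k,\quad G:=\sqrt\Lambda\,\Theta M,\quad T:=G(1+G^\dagger G)^{-1}G^\dagger.
\]
Then $0\le T\le1$ and $T\le GG^\dagger$. It suffices to bound the type-II error by $Ce^{-nR}$, because $T$ can be divided by a constant.

\emph{Type-II error.} For every $\gamma'\in\cP$, \eqref{eq:env} gives
\[
\tr[\gamma'^{\otimes n}T]\le\tr[\Omega_nGG^\dagger]\le\Lambda e^K\|\bg^{1/2}M\|_2^2=\Lambda e^{K}e^{-nR}\,\E[h(L-a)^2e^{-L}]\le Ce^{-nR}.
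\]
The last step uses Lemma~\ref{lem:be} in part (a), and $h(x)^2e^{-x}\le1$ in part (b).

Now let $\rho>0$ in part (a). Then $\xi>0$, and $\xi$ is correlated because $D(\xi\|\xi_A\otimes\xi_B)=R>0$. With $h_1(x):=h(x)e^{-x/2}$, we have
\[
\bg^{1/2}M=e^{-(nR+a)/2}\int\hat h_1(y)\,e^{-iy(nR+a)}\big(\gamma^{-iy}\xi^{1/2+iy}\big)^{\otimes n}\dd y.
\]
On block $b$, the operator $\Theta\bg^{-1/2}$ acts on $V_b$ only, and its squared norm is at most $e^K/w_b$. Applying Lemma~\ref{lem:sw}(b) to $\bg^{1/2}MM^\dagger\bg^{1/2}$, we get
\[
\|[GG^\dagger]_b\|\le Cn^{\frac{N+1}2}e^{-nR}\iiint|\hat h_1(y)\hat h_1(y')|\cos\big(\gamma^{-iy'}\xi^{\frac12+iy'},U\gamma^{-iy}\xi^{\frac12+iy}\big)^n\dd U\dd y\dd y'.
\]
Absorb the local unitary $\gamma^{-iy}$ into $U$, and take adjoints of both arguments. Lemma~\ref{lem:geo}(a), with $\eta=\xi$ and $q=0$, then bounds the right side by $Ce^{-nR}$. By~\eqref{eq:sym}, this covers all permutation invariant alternatives.

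\emph{Success probability.} For any operator $Z$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
|\tr[\Phi^\dagger GZ]|^2\le\tr[\Phi^\dagger T\Phi]\,\big(\|Z\|_2^2+\|GZ\|_2^2\big).
\end{equation}
In the non-commuting case of (a), and in (b), take $Z=\bx^{1/2}$. Then $\|Z\|_2=1$ and $\|GZ\|_2^2\le\Lambda\E[h(L)^2]\le C$, while
\[
\tr[\Phi^\dagger GZ]=\sqrt\Lambda\,e^{-nrR/2}\,\E\big[h(L)e^{-rL/2}1_{Y\le K}\big].
\]
The expectation is at least $cn^{-1/2}$ in (a), by Lemma~\ref{lem:loc}. In (b), it equals $\Pr[L\le0,Y\le K]\ge\frac14$. So $e^{nrR}\tr[\Phi^\dagger T\Phi]$ is at least $cn^{-1/2}$ and $c$, respectively.

In the commuting case of (a), take $Z=M\bx^{1/2}$. Then $\|Z\|_2^2+\|GZ\|_2^2\le Cn^{-1/2}$, and
\[
\tr[\Phi^\dagger GZ]=e^{-nrR/2}\,\E\big[h(L-a)^2e^{-rL/2}1_{Y\le K}\big]\ge c\,e^{-nrR/2}n^{r/4-1/2}.
\]
By~\eqref{eq:cs}, $e^{nrR}\tr[\Phi^\dagger T\Phi]\ge cn^{(r-1)/2}=cn^{-1/(2s)}$. In each case, \eqref{eq:Phi} gives the claimed lower bound.\qed

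\subsubsection{Proof of optimality}
Let $T$ be any test with $\tr[\bg T]\le e^{-nR}$. Part (b) follows from $\rho\le e^{\tI_\infty}\gamma$.

Consider the commuting case of (a). On the range of $\Gamma_j\Xi_k$, the operator $e^{n\Es(R)}\br$ has the eigenvalue $x_ke^{-rL_{jk}}=e^{nR}q_je^{(1-r)L_{jk}}$. Splitting at $a=-\frac12\log n$ and using Lemma~\ref{lem:be}, we find
\[
e^{n\Es(R)}\tr[\br T]\le\E[e^{-rL}1_{L>a}]+e^{(1-r)a}\le Cn^{-1/(2s)}.
\]

In the non-commuting case, we use Araki's inequality~\cite{Araki}: for $X,X'\ge0$, $0<z\le1$ and $p>0$,
\begin{equation}\label{eq:alt}
\tr[(X^{z/2}X'^zX^{z/2})^p]\le\tr[(X^{1/2}X'X^{1/2})^{zp}].
\end{equation}
Choose $\epsilon>0$ such that $z_\pm:=1/s\pm\epsilon\in(0,1)$, and put $f(x):=1/(2\cosh(\epsilon x/2))$. Multiply the $(j,k)$ term of $\Phi=\sum q_j^{r/2}x_k^{(1-r)/2}\Gamma_j\Xi_k$ by $1=f(L_{jk})(e^{\epsilon L_{jk}/2}+e^{-\epsilon L_{jk}/2})$. This gives
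\[
\Phi=\sum_\pm e^{\mp\epsilon nR/2}\,\bg^{(1-z_\pm)/2}M_{z_\pm},\qquad M_z:=\int\hat f(y)e^{-iynR}\big(\gamma^{-iy}\xi^{z/2+iy}\big)^{\otimes n}\dd y.
\]
By~\eqref{eq:alt} and $T\le1$, we have $\|T^{1/2}\bg^{(1-z)/2}\|_{2/(1-z)}\le(\tr[\bg T])^{(1-z)/2}$. H\"older's inequality therefore yields
\begin{equation}\label{eq:hold}
\|T^{1/2}\Phi\|_2\le e^{-nrR/2}\sum_\pm\|M_{z_\pm}\|_{2/z_\pm}.
\end{equation}
The triangle inequality gives
\[
\|M_z\|_{2/z}^2=\|M_z^\dagger M_z\|_{1/z}\le\iint|\hat f(y)\hat f(y')|\,\big\|\xi^{z/2}\gamma^{i(y'-y)}\xi^{z/2}\big\|_{1/z}^n\dd y\dd y'.
\]
Put $\xi(y):=\gamma^{iy}\xi\gamma^{-iy}$. By~\eqref{eq:alt} with $p=1/(2z)$, and by the Fuchs--van de Graaf inequality~\cite{FG},
\[
\|\xi^{z/2}\gamma^{iy}\xi^{z/2}\|_{1/z}\le\|\xi^{1/2}\xi(y)^{1/2}\|_1^z\le\big(1-\tfrac14\|\xi-\xi(y)\|_1^2\big)^{z/2}.
\]
Since $[\xi,\gamma]\ne0$, the state $\xi$ has a non-zero block between two eigenspaces of $\gamma$, with eigenvalues $q\ne q'$. Hence $\|\xi-\xi(y)\|_1\ge c|\sin(\omega y)|$, where $\omega=\frac12\log(q/q')\ne0$. The integral of $e^{-cn\sin^2(\omega y)}$ over any unit interval is at most $Cn^{-1/2}$, and $\hat f$ decays rapidly. So $\|M_{z_\pm}\|_{2/z_\pm}^2\le Cn^{-1/2}$. By~\eqref{eq:hold} and~\eqref{eq:Phi}, we conclude that $\tr[\br T]\le Cn^{-1/2}e^{-n\Es(R)}$.\qed

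\end{document}
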